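\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[shortlabels]{enumitem}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cV}{\mathcal V}
\newcommand{\NN}{\mathscr N}
\newcommand{\bc}{\mathbf c}
\newcommand{\bz}{\hat{\mathbf z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimality of stochastic gradient descent with\\ random initialisation among polynomial time\\ training algorithms for deep neural networks}
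\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jentzen and Welti bounded the overall error of the following method: run stochastic gradient descent (SGD) from many random initialisations and keep the iterate of smallest empirical risk. Their bound makes no use of the gradient steps and needs exponentially many initialisations. We show what polynomially many achieve. At polynomial cost, and up to a random rotation of the inputs, the method is as accurate as \emph{every} polynomial time learning algorithm that returns a ReLU network of bounded depth with polynomially bounded weights. This holds for every data distribution. The trained network is a fully connected ReLU network, its parameters are independent and centred Gaussian or uniform at initialisation, and all of them are trained with one constant learning rate. No hyperparameter encodes the competing algorithm. Consequently, on a rotation invariant class of problems the method overcomes the curse of dimensionality as soon as any such algorithm does. The initial variances depend on the layer, and the exponents of our polynomials are far too large for practical use.
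\end{abstract}

\begin{center}
overall error, optimisation error, random restarts,\\ universality of deep learning, curse of dimensionality
\end{center}

\tableofcontents

\section{Introduction}

Deep neural networks (DNNs) are trained by essentially one method, stochastic gradient descent (SGD) from a random starting point. Most efficient learning algorithms with proven guarantees look quite different. They solve linear or semidefinite programmes, decompose tensors, or perform Gaussian elimination. A basic question is how much is lost by insisting on SGD.

We study this question for least squares regression. Let $|\cdot|$ be the Euclidean norm, let $\Ball=\{x\in\R^d\colon|x|\le 1/2\}$, let $P$ be the law of a random pair $(X,Y)$ in $\Ball\times[0,1]$, and measure the error of a function $F\colon\Ball\to[0,1]$ by
\[
\cD_P(F)=\E\bigl[\,|F(X)-\E[Y|X]|^2\bigr].
\]
Jentzen \& Welti~\cite{JW}, building on Beck, Jentzen, \& Kuckuck~\cite{BJK}, estimated this error for the best iterate of $K$ independently initialised runs of SGD. Their optimisation error is of order $K^{-1/\mathbf d}$, where $\mathbf d$ is the number of parameters. They point out that their proof uses only the initial values and that their bound suffers under the curse of dimensionality.

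Under standard hardness assumptions no efficient algorithm learns all small DNNs (cf., e.g., \cite{DV}). The most one can hope for from polynomially many runs is therefore that they are as good as any other efficient training algorithm. The purpose of this article is to prove that they are. Below, $f_\theta$ is the realisation of the fully connected ReLU DNN with parameter vector $\theta$, and $\NN_\theta=\max\{0,\min\{1,f_\theta\}\}$ is its clipped realisation.

\begin{definition}[Learner]\label{def:learner}
Let $D\ge2$ and $p\ge3$ be integers. A $(D,p)$-learner is a randomised Turing machine $\cA$ which, for all large $n$ and all $d\le n$, turns every list $\bz$ of $n$ points of $(n^{-p}\Z\cap[-2,2])^{d+1}$ within $n^p$ steps into a scalar ReLU DNN on $\R^d$ with $D$ affine maps whose widths and parameters are bounded by $n^p$. We denote the clipped realisation of this DNN by $\cA_{\bc}(\bz)$, where $\bc$ is the vector of coin tosses. We call $\bz$ a rounding of a list of $n$ real points if corresponding entries differ by at most $n^{-p}$, and we set
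\[
\err_n(\cA,P)=\E\Bigl[\max_{\bz}\E_{\bc}\bigl[\cD_P(\cA_{\bc}(\bz))\bigr]\Bigr],
\]
where the maximum is over the roundings of $n$ independent samples from $P$.
\end{definition}

\begin{theorem}\label{thm:intro}
Let $D\ge2$ and $p\ge3$ be integers and let $\nu$ be the standard normal law or the uniform law on $[-\sqrt3,\sqrt3]$. Then there exist $C\in\N$ and, for all integers $n\ge2$ and $1\le d\le n$, integers $\mathbf l_1,\dots,\mathbf l_{D+10},M,N,K$ and real numbers $\gamma,c_1,c_1',\dots,c_{D+11},c'_{D+11}$, all in $[n^{-C},n^C]$, such that for every $(D,p)$-learner $\cA$ there is $n_0\in\N$ with the following property.

Let $n\ge n_0$, $d\le n$, let $P$ be a law on $\Ball\times[0,1]$, and let $(X_j,Y_j)$, $1\le j\le2M$, be independent with law $P$. Consider the architecture $(d,\mathbf l_1,\dots,\mathbf l_{D+10},1)$. Let the entries of $\Theta_{1,0},\dots,\Theta_{K,0}$ be independent of each other and of the samples, each weight of layer $\ell$ being $c_\ell$ times, and each bias $c'_\ell$ times, a variable of law $\nu$. For $1\le t\le N$ let $j(t)\in\{1,\dots,M\}$ be congruent to $t$ modulo $M$ and let
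\begin{equation}\label{eq:SGD}
\Theta_{k,t}=\Theta_{k,t-1}-\gamma\,\nabla_\theta\bigl|f_\theta(X_{j(t)})-Y_{j(t)}\bigr|^2\Big|_{\theta=\Theta_{k,t-1}},
\end{equation}
the gradient being computed by backpropagation. Let $\mathbf k$ be the first pair $(k,t)$ which minimises $\sum_{j=M+1}^{2M}|\NN_{\Theta_{k,t}}(X_j)-Y_j|^2$. Then
\begin{equation}\label{eq:main}
\E\bigl[\cD_P(\NN_{\Theta_{\mathbf k}})\bigr]\le\int\err_n(\cA,P_R)\,\mathrm dR+\frac1n,
\end{equation}
where $\mathrm dR$ is the Haar probability measure on the orthogonal group and $P_R$ is the law of $(RX_1,Y_1)$.
\end{theorem}

We add some comments. Nothing is assumed about $P$ beyond boundedness. Only the output of $\cA$ has bounded depth, while its computation is arbitrary. The hyperparameters depend on $\cA$ only through $D$ and $p$, so one and the same procedure competes with all these learners. For Gaussian $\nu$ the left hand side of~\eqref{eq:main} does not change when $P$ is replaced by $P_R$ (cf.\ Ng~\cite{Ng} and Li, Zhang, \& Arora~\cite{LZA}), which explains the average on the right. On rotation invariant classes of problems the average costs nothing, and every polynomial error bound for a learner becomes a polynomial error bound for SGD (cf.\ Corollary~\ref{cor:transfer}). Moreover, a proof that this form of SGD needs superpolynomial cost to learn small DNNs would show that $\mathsf P\ne\mathsf{NP}$ (cf.\ Corollary~\ref{cor:barrier}).

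The theorem has limitations. Unlike in~\cite{JW}, the initial scales depend on the layer, the output is not clipped during training, and the selection is not confined to a cube. The scales are far from those used in practice, $C$ is huge, and the arithmetic is exact. SGD uses polynomially more samples than $\cA$. We do not treat learners whose hypotheses have unbounded depth.

The closest earlier results are the following. Abbe \& Sandon~\cite{AS} discovered that SGD can emulate every efficient learner if the wiring and the initial weights of the network are designed for that learner; see also \cite{AKMSS,Welper}. Goel et al.~\cite{GKKZ} showed that random restarts can find a learning algorithm, in the spirit of Levin's search~\cite{Levin}. They use recurrent and convolutional weight sharing, draw the boundedly many shared weights from a designed finite set, and train only a separate memory layer. The results in \cite{AS,GKKZ} allow arbitrary circuits as hypotheses. We take from them the ideas of storing information by gradient steps and of guessing a short program by restarts. Abbe \& Boix-Adser\`a~\cite{AB} asked whether deep learning with regular architectures and initialisations is universal, and showed that symmetry is an obstruction. For hypotheses of bounded depth, with restarts and layer-dependent variances, Theorem~\ref{thm:intro} shows that it is the only one.

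Recent overall error bounds for gradient methods concern kernel regimes or special topologies (cf., e.g., \cite{ZWLYZ,KMK,JWYZ}). Chen, Liang, \& Wang~\cite{CLW} analyse ordinary SGD on one constructed class at quasipolynomial cost. The lower bounds of Barzilai \& Shamir~\cite{BS} concern one-pass SGD at the customary scale and do not apply here. We know of no published universality theorem for fully connected ReLU DNNs with independent Gaussian or uniform initial values.

The difficulty is that polynomially many restarts can guess only $O(\log n)$ bits. We spend them, as in the Minimum Monte Carlo method of~\cite{JW}, on a few layers of bounded width near the output. All other weights are typical random numbers, and the gradient steps must turn them first into a memory and then into the DNN returned by $\cA$.

The article is organised as follows. Section~\ref{sec:basics} fixes notation. Section~\ref{sec:lower} shows that a Turing machine which controls the backpropagated signal at two neurons can write a prescribed DNN into the random layers below them. Section~\ref{sec:upper} shows that SGD on the remaining layers acts as this machine with inverse polynomial probability. Section~\ref{sec:opt} deduces a bound for the optimisation error, and Section~\ref{sec:overall} treats the overall error.

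\section{Basics on DNNs and gradient steps}\label{sec:basics}

This section contains the standard description of backpropagation, a property of $\nu$, our convention for error terms, and the interface between Sections~\ref{sec:lower} and~\ref{sec:upper}. From now on $D$, $p$, and $\nu$ are as in Theorem~\ref{thm:intro}.

\subsection{Backpropagation}

Let $\sigma(s)=\max\{s,0\}$ and $\sigma'=\one_{(0,\infty)}$, applied entrywise. A stack of layers $(W_\ell,b_\ell)_{\ell\le L}$ computes $h_0(x)=x$, $z_\ell=W_\ell h_{\ell-1}+b_\ell$, and $h_\ell=\sigma(z_\ell)$. A neuron is \emph{active} at $x$ if its entry of $z_\ell(x)$ is positive.

\begin{definition}[Push]
The push by a vector $g$ at the input $x$ has the signals $g_L=g$, $\bar g_\ell=\sigma'(z_\ell(x))\odot g_\ell$, $g_{\ell-1}=W_\ell^\top\bar g_\ell$. It simultaneously adds $\bar g_\ell h_{\ell-1}(x)^\top$ to $W_\ell$ and $\bar g_\ell$ to $b_\ell$ for all $\ell\le L$.
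\end{definition}

In the last layer of the whole DNN the activation is omitted, so that $f_\theta=z_L$ and $\bar g_L=g_L$. An SGD step on $(x,y)$ is the push by $2\gamma(y-f_\theta(x))$. On the first $\ell$ layers it acts as the push by $g_\ell$.

\begin{lemma}\label{lem:density}
Let $\xi$ be the inner product of a unit vector with a vector of independent variables of law $\nu$. Then $\xi$ has a symmetric density which is at most $1$ everywhere and at least $1/8$ on $[-1/8,1/8]$.
\end{lemma}
\begin{proof}
The density is symmetric and log-concave with variance one. Such a density is at most $1$ by \cite[Lemma~5.5]{LV}. Chebyshev's inequality hence shows that $(1/8,2)$ has probability at least $1/4$. As the density decreases on $[0,\infty)$, the lower bound follows.
\end{proof}

\subsection{Scales and trainers}

Throughout Sections~\ref{sec:basics}--\ref{sec:opt} let $d,S,M\in\N$ satisfy $d\le S$ and $m:=S^2\le M$, assume that $S$ is large, and fix an arbitrary sample $(x_i,y_i)\in\Ball\times[0,1]$, $1\le i\le M$. We use the \emph{scales}
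\begin{equation}\label{eq:scales}
\varepsilon^{-1},\ \Delta^{-1},\ A,\ \eta^{-1},\ \Lambda,\ G_0,\dots,G_D,\ Q,\ \tau^{-1},\ \delta^{-1},\ B,\ \mu^{-1},\ H,\ \omega,
\end{equation}
and we write $G_{D+1}=Q$. Each scale is a positive integer power of $M$. The exponents are chosen from left to right, each sufficiently large in terms of $D$, $p$, and the earlier exponents. For a scale $\Lambda$, say, $O_\Lambda(a)$ denotes a quantity of norm at most $aM^c$, where $c$ depends only on $D$, $p$, and the exponents \emph{preceding} that of $\Lambda$. Thus $O_\Lambda(1/\Lambda)$ is negligible against every earlier scale. We write $O_\varepsilon$ for $O_{\varepsilon^{-1}}$, and so on.

\begin{definition}[Trainer]\label{def:trainer}
A trainer for a stack with output $h$ consists of a deterministic Turing machine, an input in $\{0,\dots,Q\}$ called the advice, and a finite list of real vectors of norm at most $Q$. The machine uses at most $Q$ steps and $Q$ bits of tape. For any $i\le M$ it may read $y_i$, read the current value of $h(x_i)$, or push at $x_i$ by a vector from the list. In an execution of the trainer the readings carry arbitrary errors of size at most $1/Q$. Moreover, the pushes may be perturbed and further pushes at sample points may be inserted, provided that the norms of all these errors add up to at most $1/Q$.
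\end{definition}

\section{Analysis of the lower layers}\label{sec:lower}

The \emph{lower block} consists of the layers $1,\dots,D+1$, of widths $m,\dots,m,2$. Initially $W_\ell=G_{\ell-1}^{-4}Z_\ell$, and the entries of $Z_\ell$ and $b_\ell$ are independent with law $\nu$. The main result of this section, Proposition~\ref{prop:lower}, gives a trainer which makes this block reproduce the output of a learner on the sample.

The trainer first uses large pushes to build a rigid channel of rank two through all layers (cf.\ Ba et al.~\cite{Ba} for the creation of low rank spikes by large gradient steps). It then writes the layers from the bottom up, and after each layer it removes the piece of the channel directly above it.

\subsection{Regular initial values}

Let $J_s=(\frac{s-1}{3S},\frac{s}{3S})$ for $1\le s\le3S$. We call the intervals $\pm J_s$ \emph{sectors}. For the initial values let $\bar\beta_\ell=\sigma(b_\ell)$, let $I_\ell$ be the support of $\bar\beta_\ell$, and for $\ell\le D$, $r\in I_\ell$ let
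\[
\bar\xi_\ell=Z_{\ell+1}^\top\frac{\bar\beta_{\ell+1}}{|\bar\beta_{\ell+1}|},\qquad
\bar t_{\ell,r}=\frac{\bar\xi_{\ell,r}}{\bar\beta_{\ell,r}},\qquad
w_s=\sum_{r\in I_1}\bar\beta_{1,r}^2\,(\one_{J_s}-\one_{-J_s})(\bar t_{1,r}).
\]

\begin{definition}
The initial value of the lower block is regular if
\begin{enumerate}[(i)]
\item $I_{D+1}=\{1,2\}$, all biases have modulus in $[M^{-3},M^3]$, and all entries of the $Z_\ell$ have modulus at most $M^3$,
\item for every $\ell\le D$ every sector contains some $\bar t_{\ell,r}$, and no $\bar t_{\ell,r}$ is within $M^{-6}$ of an endpoint of a sector, and
\item $|w_s|\ge M^{-8}$ for all $s\le S$.
\end{enumerate}
Its coins are $\bc=(\operatorname{sign}w_s)_{s\le S}$.
\end{definition}

\begin{lemma}\label{lem:regular}
Let $\bc\in\{-1,1\}^S$. Then with probability at least $2^{-S}/5$ the initial value is regular with coins $\bc$.
\end{lemma}
\begin{proof}
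We have $I_{D+1}=\{1,2\}$ with probability $1/4$. Given $\bar\beta_{\ell+1}\ne0$, the variables $b_{\ell,r},\bar\xi_{\ell,r}$, $r\le m$, are independent and satisfy Lemma~\ref{lem:density}. Restricting to $b_{\ell,r}\in[1/16,1/8]$ shows that a neuron falls into a given sector with probability at least a constant times $1/S$, and there are $S^2$ neurons. If neuron $r$ lies in $\pm J_s$ and $|w_s|<M^{-8}$, then $b_{1,r}^2$ lies in one of two intervals of length $2M^{-8}$ determined by the other neurons. This has probability $O(M^{-4})$. Union bounds and Chebyshev's inequality now show that the remaining conditions fail with probability $o(1)$ as $S\to\infty$.

Finally, change the signs of those columns $r\in I_1$ of $Z_2$ for which $|\bar t_{1,r}|\in J_s$. This preserves the law and regularity, and it flips only coin $s$. Hence all $\bc$ are equally likely.
\end{proof}

For the rest of the section fix a regular initial value. We make two simplifications. First, the estimates below give $h_j=O_{G_j}(G_j^3)$ on $\Ball$ at all times. By induction over time the neurons outside $I_{j+1}$ are therefore never active and their incoming parameters never change. We delete these neurons from all vectors and matrices. Second, all parameters remain $O_Q(1)$, so the push errors of Definition~\ref{def:trainer} add $O_Q(1/Q)$ to the parameters in total. This is absorbed in the error terms below. The trainer makes $O_\Lambda(1)$ pushes.

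\subsection{A channel through the random layers}

At the initial value let $\beta_j=h_j(x_1)$, $e_j=\beta_j/|\beta_j|$, and $\varkappa_j=1+|h_{j-1}(x_1)|^2$. Let $\Gamma_j$ be the Jacobian of $h_j(x_1)$ with respect to the parameters times its transpose, so that $\Gamma_0=0$ and $\Gamma_j=\varkappa_jI+W_j\Gamma_{j-1}W_j^\top$. For $j\le D$ put
\[
\xi_j=\varkappa_j^{-1}\Gamma_jZ_{j+1}^\top e_{j+1},\qquad\cV_j=\operatorname{span}\{\beta_j,\xi_j\},\qquad\cV_{D+1}=\R^2 .
\]
Then $(\beta_j,\xi_j)=(\bar\beta_j,\bar\xi_j)+O_{G_0}(1/G_0)$. In particular, $\beta_j$ has entries at least $M^{-3}/2$. Since both sectors $\pm J_{3S}$ are occupied, the coefficients of $v\in\cV_j$ in the basis $\beta_j,\xi_j$ are $O_\varepsilon(|v|)$. Complete $e_j$ to an orthonormal basis $e_j,\tilde e_j$ of $\cV_j$, and let $b_1^*=0$ and $b^*_{j+1}=G_j^3e_{j+1}+G_j^2\tilde e_{j+1}$.

We say that \emph{link $j$ is intact} if
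\begin{equation}\label{eq:link}
W_{j+1}=G_j^3e_{j+1}\beta_j^\top+\tilde e_{j+1}\bigl(G_j^2\beta_j+\varkappa_jG_j\xi_j\bigr)^\top+O_{G_j}(1),\qquad b_{j+1}=b_{j+1}^*+O_\Lambda(1),
\end{equation}
and the columns of $W_{j+1}$ lie within $O_{G_j}(G_j^{-4})$ of $\cV_{j+1}$. All entries of $W_{j+1}$ and $b_{j+1}$ are then positive, so layer $j+1$ is active at every input. Define linear maps $T_j\colon\cV_j\to\cV_{j+1}$ by
\[
T_j\beta_j=G_j^{-3}e_{j+1},\qquad T_j\xi_j=(\varkappa_jG_j)^{-1}\bigl(\tilde e_{j+1}-G_j^{-1}e_{j+1}\bigr).
\]
To \emph{send $v\in\cV_\ell$ to layer $\ell$} means to push the lower block by $T_D\cdots T_\ell v$.

\begin{lemma}\label{lem:channel}
\begin{enumerate}[(i)]
\item Let $\ell\le D+1$, let the links $\ell,\dots,D$ be intact, and let $v\in\cV_\ell$ and $h_\ell(x)$ be $O_{G_\ell}(1)$. Then sending $v$ to layer $\ell$ at $x$ produces the signals $g_j=T_{j-1}\cdots T_\ell v+O_{G_j}(1/G_j)$, $j\ge\ell$, and changes layer $j+1$ by $O_{G_j}(1/G_j)$ for $\ell\le j\le D$. These links stay intact under $O_\Lambda(1)$ such pushes.
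\item There are $2D$ pushes after which all links are intact and layer $1$ has changed by $O_{G_1}(1/G_1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $T_j=O_{G_j}(1/G_j)$ and that~\eqref{eq:link} gives $W_{j+1}^\top T_jv'=v'+O_{G_j}(|v'|/G_j)$ for $v'\in\cV_j$. Downward induction on $j$ yields the formula for $g_j$. Hence $g_{j+1}=O_{G_j}(1/G_j)$, the distance of $g_{j+1}$ from $\cV_{j+1}$ is $O_{G_{j+1}}(1/G_{j+1})$, and $h_j(x)=O_{G_j}(1)$. This proves~(i).

For (ii) we treat $j=D,\dots,1$ in turn and abbreviate $G=G_j$. Suppose that the links above $j$ are intact and that the layers up to $j+1$ have changed by $O_{G_{j+1}}(1/G_{j+1})$. In the next two pushes we suppress errors of this order. Send $G^3e_{j+1}$ to layer $j+1$ at $x_1$. This adds $G^3e_{j+1}\beta_j^\top$ to $W_{j+1}$, and $g_j=G^{-1}Z_{j+1}^\top e_{j+1}$. The layers up to $j$ thus change by $O_G(1/G)$ and stay active, and Taylor's formula gives the new value
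\[
h_j(x_1)=\beta_j+\varkappa_jG^{-1}\xi_j+O_G(G^{-2}).
\]
Layer $j+1$ is still active. Now send $G^2\tilde e_{j+1}$ to it at $x_1$. This adds $G^2\tilde e_{j+1}h_j(x_1)^\top$ to $W_{j+1}$, and $g_j=O_G(G^{-2})$ because $\tilde e_{j+1}\perp e_{j+1}$. The two pushes add $b_{j+1}^*$ to $b_{j+1}$. Link $j$ is therefore intact, which completes the induction.
\end{proof}

\subsection{Writing one layer}

Let $\Lambda_j=\Lambda^{D+1-j}$, $a_0=1$, and $a_j=\Lambda_ja_{j-1}$. The block is \emph{ready for stage $\ell\le D$} if
\begin{enumerate}[(a)]
\item the links $\ell,\dots,D$ are intact,
\item $W_\ell=O_\Lambda(1)$, $b_\ell=b_\ell^*+O_\Lambda(1)$, and layer $\ell$ is active at $x_1$, and
\item $W_j=O_\Lambda(\Lambda_j)$, $b_j=O_\Lambda(a_j)$, and $z_j(x_1)=-a_j(\beta_j+O_\Lambda(1/\Lambda))$ for all $j<\ell$.
\end{enumerate}
By Lemma~\ref{lem:channel}(ii) it can be made ready for stage $1$. In this subsection assume that it is ready for stage $\ell$, and write $\beta=\beta_\ell$, $\xi=\xi_\ell$, $G=G_\ell$, and
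\[
t_r=\xi_r/\beta_r,\qquad u_r(x)=z_{\ell,r}(x)/(a_\ell\beta_r),\qquad\varkappa=1+|h_{\ell-1}(x_1)|^2 .
\]
If $\ell=1$, let $\phi(x)=(x,1)$ and $k_1(x)=\ip{\phi(x_1)}{\phi(x)}/\varkappa$. If $\ell\ge2$, let $\phi=h_{\ell-1}/a_{\ell-1}$, taken at the start of the stage, and let $k_1=1$. In this case (c) gives $\phi(x_1)=0$ and $\varkappa=1$. In both cases $k_1(x_1)=1$ and $3/5\le k_1\le5/4$. Let $\phi^\perp(x)=\phi(x)-k_1(x)\phi(x_1)$, and for $i\ge2$ let
\[
k_i(x)=\ip{\phi(x_i)}{\phi(x)},\qquad\pi_i(x)=\ip{\phi^\perp(x_i)}{\phi^\perp(x)}=k_i(x)-k_i(x_1)k_1(x).
\]
Put $\rho_1=a_\ell/\varkappa$ and $\rho_i=a_\ell/a_{\ell-1}^2$ for $i\ge2$. The stage begins by sending $\rho_1A\beta-b_\ell^*$ to layer $\ell$ at $x_1$. By (b) and Lemma~\ref{lem:channel} this results in $u_r=Ak_1+O_\Lambda(1/\Lambda)$ for all $r$.

The \emph{move} $(i;\alpha,\alpha')$ sends $\rho_i(\alpha\beta+\alpha'\xi)$ to layer $\ell$ at $x_i$. The trainer rounds $\alpha$ and $\alpha'$ to multiples of $\eta$ and performs the move as a sequence of moves $(i;\pm\eta,0)$ and $(i;0,\pm\eta)$. Hence eight vectors in its list suffice for all moves of the stage.

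\begin{lemma}\label{lem:move}
During $O_\Lambda(1)$ moves $(i;\alpha,\alpha')$ of size $\eta$ the properties (a) and (c) persist, $W_\ell=O_\Lambda(\Lambda_\ell)$, $b_\ell=O_\Lambda(a_\ell)$, and each move adds
\begin{equation}\label{eq:move}
(\alpha+\alpha't_r)\,\one_{\{u_r(x_i)>0\}}\,k_i+O_\Lambda(1/\Lambda)
\end{equation}
to $u_r$, uniformly on $\Ball$. Moreover, the trainer can measure the changes of $\sum_r\beta_r^2\sigma(u_r(x_j))$, $j\le M$, with error $O_\Lambda(1/\Lambda)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:channel} the update of layer $\ell$ adds $\rho_i(\alpha\beta_r+\alpha'\xi_r)(1+\ip{h_{\ell-1}(x_i)}{h_{\ell-1}(x)})+O_G(1/G)$ to $z_{\ell,r}(x)$ if neuron $r$ is active at $x_i$. This gives the main term of~\eqref{eq:move}, and summing the updates gives the bounds for $W_\ell$ and $b_\ell$. If $i=1$, the lower layers do not change, since layer $\ell-1$ is inactive at $x_1$ or absent. If $i\ge2$, then $g_\ell=O_\Lambda(\Lambda_\ell/a_{\ell-1})$ and hence $g_j=O_\Lambda(\Lambda_\ell^2/a_j)$ for $j<\ell$. So $W_j/\Lambda_j$ and $b_j/a_j$ change by $O_\Lambda(\Lambda_\ell^2/\Lambda_j^2)=O_\Lambda(\Lambda^{-2})$. The same bound follows for the changes of $z_j/a_j$, $j<\ell$, and for their effect on $u_r$. This proves the first assertion.

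For the second let $g=T_D\cdots T_\ell\beta$ and let $g_j$ be the signals that a push by $g$ would produce. As the layers above $\ell$ are active,
\[
\ip g{h_{D+1}(x)}=\ip{g_\ell}{h_\ell(x)}+\textstyle\sum_{j>\ell}\ip{g_j}{b_j}.
\]
By Lemma~\ref{lem:channel} the first term is $a_\ell\sum_r\beta_r^2\sigma(u_r(x))+O_G(1/G)$ and the sum varies by $O_G(1/G)$. We include a rational approximation of $g$ in the advice.
\end{proof}

Assume from now on that $\phi(x_j)=O_\Delta(1)$ for all $j$; this is verified in Proposition~\ref{prop:lower}. A \emph{base state} is one in which
\begin{equation}\label{eq:base}
u_r=Ak_1+\textstyle\sum_ic_{r,i}k_i+O_\Lambda(1/\Lambda)\qquad\text{with }c_{r,i}=O_A(1).
\end{equation}
In a base state all neurons of layer $\ell$ are active on the sample. Making and undoing the move $(i;1,0)$ thus reveals $|\beta|^2k_i(x_j)$. As $k_1(x_1)=1$, the trainer can determine all $k_i(x_j)$ and $\pi_i(x_j)$ with error at most $\eta$.

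\begin{lemma}\label{lem:write}
Let $i\ge2$ satisfy $\pi_i(x_i)\ge\Delta$, let $c=O_A(1)$ be a multiple of $\eta$, and let $J$ be a sector. Then the trainer can pass from a base state to the base state in which $c$ has been added to $c_{r,i}$ for exactly those $r$ with $t_r\in J$.
\end{lemma}
\begin{proof}
By taking differences it suffices to treat the set of all $r$ with $t_r>\vartheta$, where $\vartheta$ is an endpoint of a sector. Let $A'=Ak_1(x_i)/\pi_i(x_i)=O_A(A)$ and make the moves
\begin{equation}\label{eq:four}
(1;A^2,0),\qquad(i;-A',0),\qquad(1;-\vartheta\sqrt A,\sqrt A),\qquad(1;A'k_i(x_1)-A^2,0).
\end{equation}
Rounding and measurement change the coefficients by $O_\eta(\eta)$, which is negligible. During the second move $u_r(x_i)\ge A^2/2$, and during the others $u_r(x_1)\ge A/2$. So all neurons take part, and by~\eqref{eq:move} the four moves add $\sqrt A(t_r-\vartheta)k_1-A'\pi_i$ to $u_r$. Consequently,
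\[
u_r(x_1)=A+O_A(\sqrt A),\qquad u_r(x_i)=\sqrt A\,(t_r-\vartheta)k_1(x_i)+O_A(1).
\]
Both formulas remain valid during the move $(i;c,0)$, which we make next. Since $|t_r-\vartheta|\ge M^{-6}/2$, it affects exactly the neurons with $t_r>\vartheta$. Finally, undo the moves~\eqref{eq:four} in reverse order, with the same rounded coefficients. The same lower bounds show that all neurons take part again.
\end{proof}

The next lemma removes link $\ell$, which would otherwise transmit the pushes of the next stage back to layer $\ell$. It rests on an exact identity for two gradient steps.

\begin{lemma}\label{lem:release}
Let $\ell<D$. Then there are four pushes at $x_1$, not depending on the $c_{r,i}$, which turn the base state~\eqref{eq:base} into a state that is ready for stage $\ell+1$ and satisfies
\begin{equation}\label{eq:released}
u_r=\textstyle\sum_{i\ge2}c_{r,i}\pi_i-k_1+O_\Lambda(1/\Lambda).
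\end{equation}
\end{lemma}
\begin{proof}
Throughout this proof let $\zeta=z_\ell(x_1)/\sqrt\varkappa$, and for $e\in\{e_{\ell+1},\tilde e_{\ell+1}\}$ let $v=W_{\ell+1}^\top e$. Suppose that the layers $\ell$ and $\ell+1$ are active at $x_1$. Sending $\lambda e/\sqrt\varkappa$ to layer $\ell+1$ at $x_1$ leaves the layers below $\ell$ unchanged. Up to $O_{G_{\ell+1}}(1/G_{\ell+1})$, it fixes $W_{\ell+1}^\top e'$ for $e'\perp e$ and maps $(\zeta,v)$ to $(\zeta+\lambda v,v+\lambda\zeta)$. Doing this with $\lambda>0$ and then with $-1/\lambda$ therefore gives
\begin{equation}\label{eq:swap}
(\zeta,v)\longmapsto(\lambda-\lambda^{-1})\,(v,\zeta).
\end{equation}

Apply~\eqref{eq:swap} first with $e=\tilde e_{\ell+1}$ and $\lambda-\lambda^{-1}=G^{-2}$. By~\eqref{eq:link} the result is $\zeta=\beta+O_G(1/G)$ and $W_{\ell+1}^\top\tilde e_{\ell+1}=O_G(G^{-2})$. Apply it next with $e=e_{\ell+1}$ and $\lambda-\lambda^{-1}=-a_\ell G^{-3}/\sqrt\varkappa$. The result is $z_\ell(x_1)=-a_\ell\beta+O_G(G^{-3})$ and $W_{\ell+1}^\top e_{\ell+1}=O_G(G^{-3})$.

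Both applications start from $\zeta$ and $v$ with positive entries, so layer $\ell$ is active before each of the four pushes. Layer $\ell+1$ is active too, because $W_{\ell+1}=G^3e_{\ell+1}\beta^\top+O_G(G^2)$ at these times and $b_{\ell+1}$ changes by $O(1)$. The columns of $W_{\ell+1}$ stay within $O_G(G^{-4})$ of $\cV_{\ell+1}$, so in the end $W_{\ell+1}=O_G(G^{-2})$. This gives (b) for $\ell+1$, and (a) follows from Lemma~\ref{lem:channel}. Pushes at $x_1$ add only multiples of $k_1$ to $u_r$, and the final value $u_r(x_1)=-1+O_G(G^{-3})$ determines the multiple. This proves~\eqref{eq:released} and (c).
\end{proof}

\subsection{Reproducing the output of a learner}

\begin{proposition}\label{prop:lower}
There are a Turing machine and a list length, depending only on $D$ and $p$, with the following property. For every sample there exist an orthogonal matrix $R$ and a rounding $\bz$ of $(Rx_i,y_i)_{i\le M}$ such that the following holds. Let $\cB$ be a $(D,p)$-learner which on lists of $M$ points uses at most $S$ coins and returns widths at most $S$, let $S$ be large in terms of $\cB$, let the initial value be regular with coins $\bc$, and let $\psi$ be the unclipped realisation returned by $\cB$ on $\bz$ with coins $\bc$. Then there exist an advice, a list, and an affine map $\cL\colon\R^2\to\R$ with coefficients bounded by $Q$ such that in every execution the parameters and $\sup_{\Ball}|h_{D+1}|$ stay bounded by $Q$ and, at the end,
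\[
\max\nolimits_{i\le M}|\cL(h_{D+1}(x_i))-\psi(Rx_i)|\le1/M .
\]
\end{proposition}
\begin{proof}
The advice contains $d$, $S$, $M$, and the code of $\cB$, which is run by a universal machine. The trainer builds the channel and begins stage $1$.

\emph{Step 1: The data.} The trainer reads the labels and measures the $k_i(x_j)$. These determine the Gram matrix $\mathsf G=(\ip{x_i}{x_j})_{i,j}$, since $1+|x_1|^2=k_2(x_1)/k_1(x_2)$. It rounds the labels and the entries of $\mathsf G$ to a shifted grid of mesh $\varepsilon^2$. Among $4M^2$ equally spaced shifts there is one for which none of the true values is within $\varepsilon^2/(10M^2)$ of a tie. We put this shift into the advice. The rounded values then depend on the sample only.

By a truncated eigendecomposition the trainer computes points $\hat x_i\in\R^d$ whose Gram matrix is $\hat{\mathsf G}=\mathsf G+O_\varepsilon(\varepsilon^2)$. With $\|\cdot\|_*$ the trace norm, we have
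\[
\min_R\sum_i|\hat x_i-Rx_i|^2=\operatorname{tr}(\mathsf G+\hat{\mathsf G})-2\|\mathsf G^{1/2}\hat{\mathsf G}^{1/2}\|_*\le\|\mathsf G^{1/2}-\hat{\mathsf G}^{1/2}\|_F^2\le\|\mathsf G-\hat{\mathsf G}\|_*,
\]
the last step being the inequality of Powers \& St\o rmer~\cite{PS}. So $\hat x_i=Rx_i+O_\varepsilon(\varepsilon)$ for an orthogonal $R$. Rounding these points and the labels to the nearest multiples of $M^{-p}$ yields $\bz$.

\emph{Step 2: The coins.} In stage $1$ we have $\pi_i(x_i)\ge\frac45|x_i-x_1|^2$. If $\pi_i(x_i)<\Delta$ for all $i$, then the constant map $\cL=\psi(Rx_1)$ proves the proposition, and the advice tells the trainer to halt. Otherwise the advice names an $i$ with $\pi_i(x_i)\ge\Delta$. By Lemma~\ref{lem:write} the trainer adds $k_i$ on $J_s$ and $-k_i$ on $-J_s$. This changes $\sum_r\beta_r^2\sigma(u_r(x_i))$ by $k_i(x_i)w_s+O_\Lambda(1/\Lambda)$, where $k_i(x_i)\ge1$. The trainer records the sign and undoes the change. In this way it finds $\bc$, and it computes the DNN $\psi$.

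\emph{Step 3: A normal form.} For a neuron of $\psi$ let $c$ be its preactivation at $\hat x_1$ and let $U(i)+c$ be its preactivation at $\hat x_i$. We call $U$ its \emph{table}. Note that
\[
\sigma(U+c)-\sigma(c)=\begin{cases}\sigma(U-|c|)&\text{if }c\le0,\\ \sigma(U)-\sigma(-U)+\sigma(-U-|c|)&\text{if }c>0.\end{cases}
\]
Hence for $\ell<D$ there are at most $3S$ pairs $(V_s,\vartheta_s)$, where $\pm V_s$ is a table of layer $\ell$ and $0\le\vartheta_s=O_\varepsilon(1)$, such that each table of layer $\ell+1$ is a linear combination of the $\sigma(V_s-\vartheta_s)$ with coefficients $O_\varepsilon(1)$.

\emph{Step 4: The stages.} We show by induction that at the start of stage $\ell$ we have $\phi(x_i)=O_\varepsilon(1/\varepsilon)$ and that every table $U$ of layer $\ell$ admits a vector $w=O_\varepsilon(1)$ with
\begin{equation}\label{eq:table}
U(i)=\ip w{\phi^\perp(x_i)}+O_\varepsilon(\varepsilon)\qquad\text{for all }i\le M.
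\end{equation}
For $\ell=1$ this follows from Step~1, because every affine function vanishing at $x_1$ has the form $\ip w{\phi^\perp}$. Observe also that $k_1-1$ has this form in every stage.

Let $U$ be any function satisfying~\eqref{eq:table}. Project $w$ onto the right singular vectors with singular value at least $\varepsilon$ of the matrix with rows $\phi^\perp(x_i)$. This gives coefficients $|c_i|\le\varepsilon^{-2}$ with
\begin{equation}\label{eq:fit}
\textstyle\sum_{i\ge2}c_i\pi_i(x_j)=U(j)+O_\varepsilon(\varepsilon)\qquad\text{for all }j\le M.
\end{equation}
Omitting any of the indices with $\pi_i(x_i)<3\Delta$ costs only $O_\Delta(\sqrt\Delta)$. By linear programming with the measured values the trainer can thus find coefficients $|c_i|\le\varepsilon^{-2}$ which satisfy~\eqref{eq:fit} and vanish unless $\pi_i(x_i)\ge\Delta$.

If $\ell<D$, the trainer does this for each function $V_s+(\vartheta_s+\varepsilon)(k_1-1)$. By Lemma~\ref{lem:write} it writes the coefficients $c_i/(\vartheta_s+\varepsilon)$, rounded to multiples of $\eta$, on the sector $J_s$. It then applies Lemma~\ref{lem:release}. By~\eqref{eq:released},
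\[
(\vartheta_s+\varepsilon)\,u_r(x_i)=V_s(i)-\vartheta_s+O_\varepsilon(\varepsilon)\qquad\text{if }t_r\in J_s,
\]
while $u_r<0$ for the neurons on which nothing was written. The feature map of the next stage has the entries $\beta_r\sigma(u_r)$, and every sector is occupied. Step~3 therefore gives the induction hypothesis for $\ell+1$.

\emph{Step 5: The output.} In stage $D$ we have $k_1=1$ and $\pi_i=k_i$. The trainer solves~\eqref{eq:fit} for the table of the output of $\psi$, makes the moves $(i;c_i,0)$ and $(1;\psi(\hat x_1),0)$, and halts. Then $u_r(x_i)=A+\psi(Rx_i)+O_\varepsilon(\varepsilon)$ for all $r$. By~\eqref{eq:link} the map
\[
\cL(h)=\frac{\ip{e_{D+1}}h}{G_D^3\,a_D\,|\beta_D|^2}-A
\]
has the required property. The list has at most $15D$ entries. The running time, the advice, and all parameters are $O_Q(1)$ and hence at most $Q$.
\end{proof}

\section{Analysis of the upper layers}\label{sec:upper}

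In this section we show that SGD on the layers $D+2,\dots,D+11$ executes a given trainer (cf.\ Proposition~\ref{prop:upper}). One wide random layer serves as the tape and also passes signals to the lower block. The other layers have bounded width. Their parameters, except for the weights leaving the wide layer, are called \emph{designed}. We first prescribe their values and then estimate the probability of drawing them approximately. Keeping the state of a computation in weights goes back to Abbe \& Sandon~\cite{AS}, and slowing weights down by rescaling is familiar from lazy training (cf.\ Chizat, Oyallon, \& Bach~\cite{COB}).

\subsection{Freezing weights by rescaling}

\begin{lemma}\label{lem:rescale}
Give each neuron $u$ a level $j_u\in\N_0$ and a factor $\lambda_u\in(0,1]$, and regard biases as weights from a neuron with value $1$, level $0$, and factor $1$. Define normalised activations, signals, and weights from $u$ to $v$ by
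\[
h_u=\lambda_u\omega^{j_u}\hat h_u,\qquad\bar g_u=\lambda_u\omega^{-j_u}\hat g_u,\qquad w_{vu}=(\lambda_v/\lambda_u)\,\omega^{j_v-j_u}\hat w_{vu},
\]
and let $\check w_{vu}=(\lambda_v/\lambda_u)^2\hat w_{vu}$. Then the $\hat h_u$ are the activations of the network with weights $\hat w$, every active $u$ satisfies $\hat g_u=\sum_v\check w_{vu}\hat g_v$, and a push adds $\lambda_u^2\omega^{2(j_u-j_v)}\hat g_v\hat h_u$ to $\hat w_{vu}$. If $j_v>j_u$, it changes both $\hat w_{vu}$ and $\check w_{vu}$ by at most $\omega^{-2}|\hat g_v\hat h_u|$.
\end{lemma}
\begin{proof}
Substitute into the definition of a push and use that $\sigma$ is positively homogeneous.
\end{proof}

In the rest of this section all quantities are normalised. The two outputs of the lower block have level $0$. Factors are $1$ and designed weights are $0$ unless specified. A \emph{copy} is a neuron which carries a given quantity plus a constant that keeps it active; the constant is subtracted again in the next layer. A \emph{register} is a copy of its own weight from a neuron of constant value $1$ and the same level. By Lemma~\ref{lem:rescale} each push adds to a register its signal.

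All other edges will increase the level, except those leaving the wide layer. We consider $O_B(1)$ steps in which all activations and signals are $O_\omega(1)$. Hence these edges are \emph{frozen}: $\hat w$ and $\check w$ change by $O_\omega(\omega^{-2})$ in total. We also allow initial errors of size $\omega^{-22}$ in the designed $\hat w$ and $\check w$. The assertions below are proved together by induction over the steps, the bounds up to one step showing that the edges are still frozen at the next.

\subsection{A random layer as a memory}

Write $h=(h^1,h^2)$ for the output of the lower block and assume that $|h|$ and the parameters of that block are at most $Q$. The next five layers are as follows.
\begin{itemize}
\item Layer $D+2$ has copies of $h$ (level $1$) and a constant neuron (level $2$).
\item Layer $D+3$ has a register $t$, the \emph{address}, initially $-4$ (level $2$), and copies of $h$ (level $3$).
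\item Layer $D+4$ computes $q=\sigma(t+5,\ t+3+\tau h^1,\ t+1+\tau h^2)$ (level $4$).
\item Layer $D+5$ has width $m'=\delta^{-4}$ and computes $\Psi(q)=\delta^2(\sigma(U_r^0+\delta\ip{U_r}q))_{r\le m'}$ (level $5$). The $U_r^0$ and the entries of the $U_r\in\R^3$ are independent with law $\nu$.
\item Layer $D+6$ computes $o=\delta^{-4}(1,1,1,1)+V\Psi(q)$ (level $5$). Initially the entries of $\omega^2V$ are independent with law $\nu$.
\end{itemize}
A push by $g\in\R^4$ at layer $D+6$ adds $g\Psi(q)^\top$ to $V$ and gives the signal $\Psi'(q)^\top V^\top g$ at $q$, where $\Psi'$ is the Jacobian. Let $\bar q(t)=(t+5,t+3,t+1)$ and
\[
\chi_j=\Psi(\bar q(2j))-2\Psi(\bar q(2j+1))+\Psi(\bar q(2j+2)),\qquad0\le j<Q .
\]

\begin{lemma}\label{lem:features}
With probability at least $1/2$ the initial $V$ is $O_\omega(\omega^{-2})$ and the following hold.
\begin{enumerate}[(i)]
\item For $|q|,|q'|\le10Q$ we have $\Psi(q)=O_\tau(1)$, $\Psi'(q)=O_\tau(\delta)$, and $\Psi'(q)^\top\Psi(q')=\frac12\delta^2(q'+O_\tau(\delta))$.
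\item The $\chi_j$ are pairwise orthogonal and $\delta^3/Q\le|\chi_j|^2=O_\tau(\delta^3)$.
\item If $q_k=\bar q(2j+k)+e+O_\delta(\delta)$ for $k=0,1,2$ with a common $e=O_\tau(\tau)$, then $\Psi(q_0)-2\Psi(q_1)+\Psi(q_2)=\chi_j+O_\tau(\tau\delta^{3/2})$.
\end{enumerate}
Items (i) and (iii) persist if the parameters of layer $D+5$ vary by $O_\omega(\omega^{-2})$.
\end{lemma}
\begin{proof}
Let $F$ be the set of $r$ with $|U_r^0|\le10Q\delta(1+|U_r|)$. The neurons outside $F$ do not switch for $|q|\le10Q$, even after the stated variation. Lemma~\ref{lem:density} and the inequalities of Markov and Chebyshev show that with probability at least $3/4$ the bound for $V$ holds, $\frac1{m'}\sum_r(|U_r^0|^2+|U_r|^2)=O_\tau(1)$, and
\begin{gather*}
\tfrac1{m'}\textstyle\sum_{r\in F}(1+|U_r|)^2=O_\tau(\delta),\qquad\tfrac1{m'}\sum_r\sigma(U_r^0)U_r=O_\tau(\delta^2),\\
\tfrac1{m'}\textstyle\sum_r\sigma'(U_r^0)U_rU_r^\top=\frac12I+O_\tau(\delta^2).
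\end{gather*}
The first two bounds in (i) follow. Next,
\[
\Psi'(q)^\top\Psi(q')=\tfrac\delta{m'}\textstyle\sum_r\sigma'(U_r^0+\delta\ip{U_r}q)\,\sigma(U_r^0+\delta\ip{U_r}{q'})\,U_r .
\]
The summand equals $\sigma'(U_r^0)(U_r^0+\delta\ip{U_r}{q'})U_r$ for $r\notin F$. For $r\in F$ both expressions are $O_\tau(\delta(1+|U_r|)^2)$, whatever the value of $\sigma'$. This proves~(i).

Entry $r$ of $\chi_j$ vanishes unless neuron $r$ switches at some $\bar q(t)$ with $2j<t<2j+2$. So the supports are disjoint subsets of $F$, which gives orthogonality and the upper bound in~(ii). With probability at least a constant times $\delta$, a neuron has $U_r\in[1/16,1/8]^3$ and switches within $1/2$ of $2j+1$. It then contributes at least a constant times $\delta^2/m'$ to $|\chi_j|^2$. Chebyshev's inequality and a union bound over $j$ give the lower bound with probability at least $3/4$.

In (iii) the neurons outside $F$ are affine in $q$ and contribute an error $O_\delta(\delta^2)$. By Lipschitz continuity those in $F$ contribute $O_\tau(\tau\delta)(\frac1{m'}\sum_{r\in F}|U_r|^2)^{1/2}=O_\tau(\tau\delta^{3/2})$.
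\end{proof}

\begin{lemma}\label{lem:memory}
Assume the conclusions of Lemma~\ref{lem:features}. Suppose that during $O_B(1)$ steps one can read $o$ with error $2\delta^4$ and push at layer $D+6$, with an error $O_\mu(\mu)$ in every step. Then, after five preparatory pushes, one can perform any sequence of $O_\tau(1)$ of the following operations.
\begin{enumerate}[(i)]
\item Push the lower block by $g+O_\delta(\delta)$, for a given $g$ with $|g|\le Q$.
\item Obtain $h(x)+O_\delta(\delta)$, for any $x\in\Ball$, as a fixed affine function of $o(x)$.
\item Read or change one of $Q$ stored bits.
\end{enumerate}
This needs one push vector for each $g$ and boundedly many others. These vectors and the affine function depend only on $g$, $x_1$, and the initial values of the parameters that are not designed. The unintended pushes of the lower block have total norm $O_\delta(\delta)$.
\end{lemma}
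\begin{proof}
All pushes other than those in (i) are made at $x_1$. Pushing a hitherto unused output $k$ by $2\delta^{-3}$ when $q=q^{(k)}$ sends a negligible signal downwards and sets row $k$ of $V$ to $2\delta^{-3}\Psi(q^{(k)})$. By Lemma~\ref{lem:features}(i) we then have
\begin{equation}\label{eq:lane}
\delta\,\nabla_qo_k=q^{(k)}+O_\delta(\delta)\qquad\text{for all }|q|\le10Q .
\end{equation}
Do this for $k=1$ at $t=-4$, where $q^{(1)}=(1,0,0)$. From now on a push of output $1$ by $\alpha\delta$, $|\alpha|\le2$, adds $\alpha+O_\delta(\delta)$ to the address. Move to $t=-2$ and treat output $2$. Then move to $t=0$ and treat output $3$. Up to $O_\delta(\delta)$ the three points are the rows of
\[
\mathsf T=\begin{pmatrix}1&0&0\\3&1+\tau h^1(x_1)&0\\5&3+\tau h^1(x_1)&1+\tau h^2(x_1)\end{pmatrix},
\]
taken at the initial value, and $\mathsf T^{-1}=O(1)$. All later pushes of these outputs are $O_\delta(\delta)$ and preserve~\eqref{eq:lane}. All four outputs stay active since $V\Psi=O_\delta(\delta^{-3})$.

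Thus the push by $\delta\,\mathsf T^{-\top}v$ gives the signal $v+O_\delta(\delta)$ at $q$ whenever $v=O_\delta(1)$. For $t\ge-1/2$ this adds $v_1+v_2+v_3$ to the address and pushes the lower block by $\tau(v_2,v_3)$, up to $O_\delta(\delta)$. The choice $v=\tau^{-1}(-g_1-g_2,g_1,g_2)$ proves~(i).

Integrating~\eqref{eq:lane} from $q=0$ shows that $\delta\,\mathsf T^{-1}(o_1,o_2,o_3)$ equals $q+O_\delta(\delta)$ plus a constant vector. By Lemma~\ref{lem:features}(i), errors $O_\delta(\delta)$ in the $q^{(k)}$ change this vector by $O_\delta(\delta)$, so it can be fixed in advance. As $\tau h=(q_2-q_1+2,\ q_3-q_1+4)$, we obtain~(ii).

To set bit $j$, visit the addresses $2j$, $2j+1$, $2j+2$ and push output $4$ there by $1$, $-2$, $1$. To clear a set bit use the opposite signs. Row $4$ of $V$ stays $O_\tau(1)$, so these pushes send signals $O_\tau(\delta)$ to $q$. The address therefore always stays within $O_\delta(\delta)$ of its intended value, and $h(x_1)$ changes by $O_\delta(\delta)$ during a visit. By Lemma~\ref{lem:features}(iii), between operations row $4$ equals $\sum_jn_j\chi_j+O_\tau(\tau\delta^{3/2})$, where the $n_j\in\{0,1\}$ are the stored bits. By (ii) and (iii) of that lemma the second difference of $o_4$ over the three addresses is $n_j|\chi_j|^2+O_\tau(\tau\delta^3)$. Comparing it with $\delta^3/(2Q)$ reveals $n_j$. This proves~(iii).
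\end{proof}

\subsection{SGD as a register machine}

A \emph{register program} has finitely many real registers, collected in a vector $r$, and finitely many states $\kappa$. It executes one state per SGD step, on the current sample $(x,y)$.
\begin{itemize}
\item An \emph{ordinary} state pushes layer $D+6$ by a vector $g_\kappa$ and adds a vector $\alpha_\kappa$ to $r$. It has a successor $\kappa^-$. It may also have an affine test $T_\kappa(o(x),r)$ and a second successor $\kappa^+$, which is taken if the test is positive.
\item A \emph{label} state adds $(1+y/B)\alpha_\kappa$ to $r$ and passes to its successor $\kappa^-$. Neither of these two states is a successor of a state with a test.
\item The \emph{final} state has an affine function $\cL'(o)$.
\end{itemize}

\begin{lemma}\label{lem:machine}
Let $\gamma=(2H\omega^{22})^{-1}$. Consider a register program which runs for $O_B(1)$ steps and whose coefficients, registers, and values of $o$ are $O_\mu(1)$. Then there is a design of the layers $D+7,\dots,D+11$, with widths depending only on the numbers of registers, states, and tests, under which SGD runs the program. Every push and increment has an error $O_\mu(\mu)$, and tests are decided correctly whenever $|T_\kappa|\ge\mu$. On reaching the final state, $f_\theta=\sigma(\cL'(o))+O_\omega(\omega^{-2})$ on $\Ball$.
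\end{lemma}
\begin{proof}
Append to $r$ one register $r_\kappa$ per state, which is meant to be $1$ for the current state and $0$ otherwise. Extend $\alpha_\kappa$ so that it subtracts $1$ from $r_\kappa$ and adds $1$ to $r_{\kappa^-}$. Let $\lambda=\omega^{-12}$.

Layer $D+7$ has copies of $o$ (level $6$) and a constant neuron (level $7$). Layer $D+8$ has the registers (level $7$, factor $\lambda$) and copies of $o$ (level $8$). Layer $D+9$ has level $9$. It contains copies of $o$ and, with factor $\lambda$, copies of $r$ and the inhibitors $\iota_\kappa=\sigma(1-2r_\kappa)$. Layer $D+10$ has level $10$ and contains the following neurons, where $n_\kappa$ is the intended value of $r_{\kappa^+}-r_{\kappa^-}$ in state $\kappa$.
\[
\begin{array}{l|l|c|c}
\text{one for each}&\text{preactivation}&\text{factor}&\text{output weight}\\\hline
\text{ordinary state}&H-\ip{g_\kappa}o-\lambda^2\ip{\alpha_\kappa}r-H^2\iota_\kappa&1&-1\\
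\text{test}&\mu T_\kappa+r_{\kappa^+}-r_{\kappa^-}-n_\kappa-H^2\iota_\kappa&\lambda&\lambda^2\\
\text{label state}&B-\omega^{-2}(H/B)\ip{\alpha_\kappa}r-H^2\iota_\kappa&\omega^{-11}&-\omega^{-11}\\
\text{final state}&\cL'(o)-H^2\iota_\kappa&\omega^{-11}&\omega^{-11}
\end{array}
\]
The output neuron has level $11$. Its normalised value is $\hat f=\omega^{-11}f_\theta(x)$, and by the choice of $\gamma$ its normalised signal is $(\omega^{-11}y-\hat f)/H$.

Suppose that all $r_\kappa$ are within $1/10$ of their intended values and that the state is $\kappa$. Then $\iota_\kappa$ is inactive, and the neurons of all other states in layer $D+10$ are inactive at every input. In particular, no signal passes through an edge of weight $-H^2$.

If $\kappa$ is ordinary, then $\hat f=-H+O_H(1)$, so the output signal is $1+O_H(1/H)$. By Lemma~\ref{lem:rescale} the first neuron in the table sends $g_\kappa$ to $o$ and $\alpha_\kappa$ to $r$, up to $O_H(1/H)$. If the test neuron is active, it also adds $1$ to $r_{\kappa^+}$ and $-1$ to $r_{\kappa^-}$, with the same accuracy. Its other signals are $O_\mu(\mu)$ and do not reach the state registers. The registers $r_{\kappa^\pm}$ are not touched by label states and hence have errors $O_H(1/H)$. So the test neuron decides correctly if $|T_\kappa|\ge\mu$, and in every case the next state is $\kappa^+$ or $\kappa^-$.

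Let $\kappa$ be a label state. By Lemma~\ref{lem:rescale} the output bias and the output weights of the last two rows have errors $O_\omega(\omega^{-22})$. Hence $\hat f=-\omega^{-11}(B+O_\omega(\omega^{-2}))$. The active neuron has $\check w=-\omega^{11}$ towards the output and thus receives the signal $-(B+y)/H+O_\omega(\omega^{-2})$. Its incoming coefficients $\check w$ from $r$ are $-(H/B)\alpha_\kappa$. So $r$ is increased by $(1+y/B)\alpha_\kappa+O_\omega(\omega^{-2})$. The label states disturb the state registers by $O_B(1/B)$ in total, which preserves the accuracy $1/10$.

In both cases all activations and signals are $O_\omega(1)$, so the induction continues. The formula in the final state is read off from the last row of the table.
\end{proof}

\begin{proposition}\label{prop:upper}
Fix a Turing machine and a list length. Then there exist $C\in\N$ and widths and initial scales of the layers $D+2,\dots,D+11$, a learning rate $\gamma$, and $N\in\N$, all in $[M^{-C},M^C]$ and independent of the sample, with the following property. Fix an initial value of the lower block, an advice, and a list such that the parameters of the block and $\sup_\Ball|h_{D+1}|$ stay bounded by $Q$ in every execution, and let $\cL$ be affine with coefficients bounded by $Q$. Then with probability at least $M^{-C}$ over the upper layers, SGD acts on the lower block as an execution of the trainer, which ends within $N$ steps with $|f_\theta-\sigma(\cL(h_{D+1}))|\le1/M$ on $\Ball$.
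\end{proposition}
\begin{proof}
We translate the trainer into a register program. Registers that hold integers and are compared with half-integers serve as exact counters. Boundedly many counters suffice for arithmetic and bit extraction on integers, in time polynomial in their values (cf.\ Minsky~\cite{Minsky}). The advice is the initial value of a counter, the tape is kept in the bits of Lemma~\ref{lem:memory}, and the head position in a counter. One counter is increased at every step. By subtracting multiples of $M$ from it and then idling, the program can execute any state at any desired sample $x_i$.

The pushes of the trainer are made by Lemma~\ref{lem:memory}(i). To read $o_4$, or the affine functions of Lemma~\ref{lem:memory}(ii), the program compares the value with successive multiples of $\delta^4$ or of $1/(4Q)$, always at the same sample.

To read $y_i$ the program uses a register $r_0$ with value $0$. A label state at sample $i$ adds $1+y_i/B$ to it. The program then subtracts $1/(4BQ)$ as long as $B(r_0-1)>0$, and the number of subtractions gives $y_i$ up to $1/Q$. It adds the same amounts back, and another label state at sample $i$ subtracts $1+y_i/B$. The label states disturb the step counter by $O_B(1/B)$ in total, and all other errors in the registers add up to $O_\mu(\mu)$.

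The program runs for $O_B(1)$ steps, so we may take $N=B$. Its states and registers are determined by the Turing machine and the list length. Let $\cL'$ be the composition of $\cL$ with the affine function of Lemma~\ref{lem:memory}(ii). Lemmas~\ref{lem:memory} and~\ref{lem:machine} then give the conclusion, since $O_\delta(\delta)\le1/Q$.

It remains to estimate the probability. The weights and biases of layer $D+5$ have the scales $\omega\delta^3$ and $\omega^5\delta^2$, and the weights of layer $D+6$ have the scale $\omega^{-2}$. Condition on values of these parameters which satisfy Lemma~\ref{lem:features}. The design is then determined. Before normalisation the designed values have modulus at most $\omega^{24}$, and errors of size $\omega^{-34}$ are admissible. Give all designed parameters the scale $\omega^{25}$. By Lemma~\ref{lem:density} each of them is admissible with probability at least $\omega^{-60}$. They are independent and their number is bounded, which completes the proof.
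\end{proof}

\section{Analysis of the optimisation error}\label{sec:opt}

We now combine Sections~\ref{sec:lower} and~\ref{sec:upper}. The results of this section hold for every fixed sample. They take the place of the Minimum Monte Carlo estimate \cite[Corollary~5.8]{JW}.

\begin{theorem}\label{thm:opt}
There exist $C\in\N$ and, for all $d\le S$ with $S^2\le M$, an architecture with $D+11$ affine maps, initial scales, a learning rate, and a number $N$ of steps, all in $[M^{-C},M^C]$, with the following property. Let $\cB$ be a $(D,p)$-learner which on lists of $M$ points uses at most $S$ coins and returns widths at most $S$, and let $S$ be large in terms of $\cB$. Let $(\Theta_t)_{t\le N}$ be one randomly initialised run of~\eqref{eq:SGD} on a sample $(x_i,y_i)_{i\le M}$. Then there exist an orthogonal matrix $R$ and a rounding $\bz$ of $(Rx_i,y_i)_{i\le M}$, both depending only on the sample, and disjoint events $E_{\bc}$, $\bc\in\{-1,1\}^S$, of probability at least $2^{-S}M^{-C}$ each, such that on $E_{\bc}$ there are $t\le N$ and a DNN $\vartheta$ with $D+2$ affine maps, architecture $(d,S^2,\dots,S^2,2,1)$, and parameters bounded by $M^C$ which satisfy
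\begin{equation}\label{eq:opt}
\sup_{x\in\Ball}|\NN_{\Theta_t}(x)-\NN_\vartheta(x)|\le\frac1M,\qquad\max_{i\le M}|\NN_\vartheta(x_i)-\cB_{\bc}(\bz)(Rx_i)|\le\frac1M .
\end{equation}
\end{theorem}
\begin{proof}
Let $E_{\bc}$ be the event that the lower block is regular with coins $\bc$ and that such $t$ and $\vartheta$ exist. For every regular initial value, Proposition~\ref{prop:lower} supplies a trainer and a map $\cL$. By Proposition~\ref{prop:upper}, SGD executes this trainer with inverse polynomial probability. In that case let $\vartheta$ be the lower block at the end of the execution, followed by $\cL$. Then~\eqref{eq:opt} holds, because clipping is $1$-Lipschitz and is not affected by $\sigma$. Lemma~\ref{lem:regular} and Fubini's theorem complete the proof.
\end{proof}

\begin{corollary}\label{cor:restart}
In the setting of Theorem~\ref{thm:opt} let $\Phi\colon\{-1,1\}^S\to[0,1]$ and consider $K=2M^{C+2}$ independent runs. Then with probability at least $1-e^{-M}$ some run realises an event $E_{\bc}$ with $\Phi(\bc)\le\E_{\bc}[\Phi]+1/M$. In particular, with this probability the smallest empirical risk of a clipped iterate exceeds the mean empirical risk of $\cB_{\bc}(\bz)\circ R$ by at most $5/M$.
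\end{corollary}
\begin{proof}
By Markov's inequality at least a fraction $1/(2M)$ of all $\bc$ satisfy the bound for $\Phi$. So each run succeeds with probability at least $M^{-C-1}/2$. For the last assertion let $\Phi$ be the empirical risk and use~\eqref{eq:opt}.
\end{proof}

\section{Analysis of the overall error}\label{sec:overall}

Theorem~\ref{thm:opt} controls an iterate only on the sample. However, it also shows that this iterate is uniformly close to a DNN whose size is much smaller than $M$. We can therefore use the following special case of Jentzen \& Welti~\cite[Corollary~4.15]{JW}.

\begin{lemma}\label{lem:gen}
Consider an architecture with $L$ affine maps, scalar output, and all widths at most $w$, let $b\ge1$, and let $(X_j,Y_j)$, $j\le M$, be i.i.d.\ in $[-1,1]^d\times[0,1]$. Then
\[
\E\Bigl[\sup_{\|\vartheta\|_\infty\le b}\Bigl|\tfrac1M\textstyle\sum_{j}|\NN_\vartheta(X_j)-Y_j|^2-\E|\NN_\vartheta(X_1)-Y_1|^2\Bigr|\Bigr]\le\dfrac{9L(w+1)^2\ln(3Mb)}{\sqrt M}.
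\]
\end{lemma}

\subsection{Comparison with an arbitrary learner}

\begin{proof}[Proof of Theorem~\ref{thm:intro}]
Throughout this proof let $n$ be large and let $S=n^{p+3}$, $m=S^2$, and $M=m^6$.

First we symmetrise $\cA$. Orthonormalising a standard Gaussian $d\times d$ matrix gives a Haar distributed matrix $R_1$. Carrying this out in finite precision with $n$ coins per entry gives, in polynomial time, a rational matrix $\hat R$ which can be coupled with $R_1$ so that $\|\hat R-R_1\|\le2^{-\sqrt n}$ with probability at least $1-1/M$. Let $\cB$ be the following learner for lists of $M$ points. It samples $\hat R$, applies it to the first $n$ inputs, rounds these and their labels to the nearest points of $n^{-p}\Z\cap[-2,2]$, runs $\cA$, and returns the resulting DNN composed with $\hat R$. Then $\cB$ is a $(D,p')$-learner with $p'\ge p$ depending only on $p$. It uses at most $S$ coins and returns widths at most $S$. We take the hyperparameters of Theorem~\ref{thm:opt} and Corollary~\ref{cor:restart} for $(D,p')$. They do not depend on $\cA$ or $P$.

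Condition on the first $M$ samples, let $R$ and $\bz$ be given by Theorem~\ref{thm:opt} (the choices in their construction can be made measurably), and let $\Phi(\bc)=\cD_P(\cB_{\bc}(\bz)\circ R)$. The matrix $R_1R$ is Haar distributed and independent of the samples. When the coupling succeeds, $\cA$ is run with fresh coins on a rounding of $(R_1RX_j,Y_j)_{j\le n}$. Its output has a polynomially bounded Lipschitz constant, so replacing $\hat R$ by $R_1$ in the final composition changes $\Phi$ by at most $1/M$. Hence
\begin{equation}\label{eq:sym}
\E\bigl[\E_{\bc}[\Phi]\bigr]\le\int\err_n(\cA,P_{R'})\,\mathrm dR'+\frac2M .
\end{equation}

Let $\Xi$ be the supremum in Lemma~\ref{lem:gen} for the architecture $(d,m,\dots,m,2,1)$ and a sufficiently large power $b$ of $M$. Then $\E[\Xi]=O(\ln(n)/m)$. The corresponding class contains the function $\NN_\vartheta$ of Theorem~\ref{thm:opt}. After padding with zeros and two identity layers it also contains $\cB_{\bc}(\bz)\circ R$. Recall that $\cD_P(F)$ and $\E|F(X)-Y|^2$ differ by a constant which does not depend on $F$. Therefore \eqref{eq:opt} gives $\cD_P(\NN_{\Theta_t})\le\Phi(\bc)+2\Xi+4/M$ on $E_{\bc}$. Corollary~\ref{cor:restart} now shows that
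\[
\E\Bigl[\min_{k,t}\cD_P(\NN_{\Theta_{k,t}})\Bigr]\le\E\bigl[\E_{\bc}[\Phi]\bigr]+2\E[\Xi]+\frac5M+e^{-M}.
\]

Finally, the last $M$ samples are independent of all iterates. By Hoeffding's maximal inequality, passing from the minimum to the selected iterate costs at most $(2\ln(2K(N+1))/M)^{1/2}$ in expectation. Together with~\eqref{eq:sym} this bounds the left hand side of~\eqref{eq:main} by the integral plus $O(\ln(n)/m)$. The latter term is at most $1/n$ for large $n$.
\end{proof}

\subsection{Consequences for the curse of dimensionality}

For each $d\in\N$ let $\mathcal P_d$ be a set of laws on $\Ball\times[0,1]$. We say that \emph{SGD with random initialisation overcomes the curse of dimensionality} for $(\mathcal P_d)_{d\in\N}$ if for all $d\in\N$ and $\epsilon\in(0,1/2]$ the method in Theorem~\ref{thm:intro} achieves $\sup_{P\in\mathcal P_d}\E[\cD_P(\NN_{\Theta_{\mathbf k}})]\le\epsilon$ with a fixed depth and with hyperparameters which, together with their reciprocals, are bounded by a fixed power of $d/\epsilon$.

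\begin{corollary}\label{cor:transfer}
Assume that $P\in\mathcal P_d$ implies $P_R\in\mathcal P_d$ for all orthogonal $R$. Assume that there are a learner $\cA$ and $c>0$ with $\sup_{P\in\mathcal P_d}\err_n(\cA,P)\le cd^cn^{-1/c}$ for all large $n$ and all $d\le n$. Then SGD with random initialisation overcomes the curse of dimensionality for $(\mathcal P_d)_{d\in\N}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:intro} with $n$ a sufficiently large fixed power of $\lceil d/\epsilon\rceil$.
\end{proof}

\begin{corollary}\label{cor:barrier}
Let $D\ge2$ and let $\mathcal P_d$ consist of all laws for which $\E[Y|X]=\NN_\theta(X)$ for a DNN $\theta$ with $D$ affine maps, widths at most $d$, and $|\theta|\le d$. If SGD with random initialisation does not overcome the curse of dimensionality for $(\mathcal P_d)_{d\in\N}$, then $\mathsf P\ne\mathsf{NP}$.
\end{corollary}
\begin{proof}
Assume that $\mathsf P=\mathsf{NP}$. For $d\le n$ the realisations in question are Lipschitz in the parameters and in the input, with constants bounded by a power of $n$. So there is $p_0$ such that each of them is within $1/n$ of one with parameters in $n^{-p_0}\Z$. By assumption the empirical risk can be minimised over these finitely many DNNs in polynomial time. For large $p$ this defines a $(D,p)$-learner, and rounding the data changes every empirical risk by at most $1/n$. By Lemma~\ref{lem:gen} its error on $\mathcal P_d$ is $O(d^2\ln(n)/\sqrt n)$. The classes $\mathcal P_d$ are rotation invariant, so Corollary~\ref{cor:transfer} applies.
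\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AB} Abbe, E., and Boix-Adser\`a, E. On the non-universality of deep learning: quantifying the cost of symmetry. arXiv:2208.03113 (2022).
\bibitem{AKMSS} Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. arXiv:2108.04190 (2021).
\bibitem{AS} Abbe, E., and Sandon, C. Poly-time universality and limitations of deep learning. arXiv:2001.02992 (2020).
\bibitem{Ba} Ba, J., Erdogdu, M.~A., Suzuki, T., Wang, Z., Wu, D., and Yang, G. High-dimensional asymptotics of feature learning: how one gradient step improves the representation. \emph{NeurIPS} (2022).
\bibitem{BS} Barzilai, D., and Shamir, O. Limitations of SGD for multi-index models beyond statistical queries. arXiv:2602.05704 (2026).
\bibitem{BJK} Beck, C., Jentzen, A., and Kuckuck, B. Full error analysis for the training of deep neural networks. arXiv:1910.00121 (2019).
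\bibitem{CLW} Chen, Z., Liang, Y., and Wang, X. Distribution-free learning by ordinary SGD can require superpolynomial dimension in fixed features. arXiv:2612.26136 (2026).
\bibitem{COB} Chizat, L., Oyallon, E., and Bach, F. On lazy training in differentiable programming. \emph{NeurIPS} (2019).
\bibitem{DV} Daniely, A., and Vardi, G. From local pseudorandom generators to hardness of learning. \emph{COLT} (2021).
\bibitem{GKKZ} Goel, S., Kakade, S., Kalai, A.~T., and Zhang, C. Recurrent convolutional neural networks learn succinct learning algorithms. arXiv:2209.00735 (2022).
\bibitem{JW} Jentzen, A., and Welti, T. Overall error analysis for the training of deep neural networks via stochastic gradient descent with random initialisation. arXiv:2003.01291 (2020).
\bibitem{JWYZ} Jiao, Y., Wu, P., Yang, J.~Z., and Zhang, P. Error analysis of deep learning. arXiv:2611.23321 (2026).
\bibitem{KMK} Kohler, M., Molinero R\"omer, V., and Krzy\.zak, A. Learning of deep neural network regression estimates using gradient descent with pruning. arXiv:2608.25743 (2026).
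\bibitem{Levin} Levin, L.~A. Universal sequential search problems. \emph{Problems Inform. Transmission} 9 (1973), 265--266.
\bibitem{LZA} Li, Z., Zhang, Y., and Arora, S. Why are convolutional nets more sample-efficient than fully-connected nets? arXiv:2010.08515 (2020).
\bibitem{LV} Lov\'asz, L., and Vempala, S. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms} 30 (2007), 307--358.
\bibitem{Minsky} Minsky, M.~L. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.
\bibitem{Ng} Ng, A.~Y. Feature selection, $L_1$ vs.\ $L_2$ regularization, and rotational invariance. \emph{ICML} (2004).
\bibitem{PS} Powers, R.~T., and St\o rmer, E. Free states of the canonical anticommutation relations. \emph{Comm. Math. Phys.} 16 (1970), 1--33.
\bibitem{Welper} Welper, G. Universality of gradient descent neural network training. arXiv:2007.13664 (2020).
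\bibitem{ZWLYZ} Zhou, J., Wang, P., Lei, Y., Ying, Y., and Zhou, D.-X. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764 (2026).
\end{thebibliography}

\end{document}
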